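# A Short Proof of the Lower Convergence of Minimal Sets for Star-Shaped Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sequence $\{A_n\}$ of nonempty closed star-shaped sets with the generalized domination property, in a normed space ordered by a pointed closed convex cone with a sequentially weakly compact base. Hu proved that a minimal point of the weak upper limit of $\{A_n\}$ is a limit of minimal points of the $A_n$, provided that it is a limit of points of their kernels. We give a short direct proof covering the norm and weak versions together. The same estimate shows that either closedness or the domination hypothesis, though not both, can be omitted.

## 1. Introduction

A basic stability question in vector optimization is whether the minimal points of a limit set can be approximated by minimal points of the sets converging to it. Tanino [1] studied semicontinuity of the minimal point map for convex problems. Bednarczuk [2] studied its lower semicontinuity by means of strictly minimal points. Lucchetti and Miglierina [3] treated sequences of closed convex sets in Euclidean space, and Miglierina and Molho [4] treated convex sets in normed spaces. Building on [3, 4], Hu [5] replaced convexity by star-shapedness. The main result there is [5, Theorem 10], and [5, Theorem 11] is its counterpart for the weak topology.

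The proof in [5], the only one known to us for star-shaped sets, selects a sequence of dominating points and reaches a contradiction in each of two cases. In this paper we estimate a whole section of $A_n$ before selecting any point. A small copy of the base of the cone, placed below a kernel point, eventually misses $A_n$, and star-shapedness then confines the section to a small ball. Both theorems follow at once, with no case distinction or diagonal sequence. For strictly minimal points and Attouch-Wets upper limits, the same reasoning proves [5, Theorems 21 and 24].

The device of shortening a segment to a fixed multiple of the base and taking a weak limit is borrowed from [5], which credits its approach to [3, 4]. It is akin to the familiar boundedness argument for limits of connected sets in [6, Chapter 4]. Our contribution is to apply it to the whole section, which makes the rest of the earlier argument unnecessary.

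## 2. Preliminaries and Notations

Throughout, $X$ is a real normed space and $K\subset X$ is a pointed closed convex cone, whose interior may be empty. We write $\mathscr B_\rho=\{x:\|x\|\le\rho\}$ and use $\rightharpoonup$ for weak convergence.

A *base* of $K$ is a convex set $G$ with $0\notin\operatorname{cl}G$ and $K=\{\lambda g:\lambda\ge0,\ g\in G\}$. It is *sequentially weakly compact* if each sequence in $G$ has a subsequence converging weakly to a point of $G$. Such a base is bounded, because weakly convergent sequences are bounded.

*Definition 1.* The *section* of $A\subset X$ at $x$ is $A\cap(x-K)$. A point $a\in A$ is *minimal*, written $a\in\operatorname{Min}A$, if the section at $a$ is $\{a\}$. It is *strictly minimal*, written $a\in\operatorname{StMin}A$, if each $\epsilon>0$ admits a $\delta>0$ with $(A-a)\cap(\mathscr B_\delta-K)\subset\mathscr B_\epsilon$. The set $A$ has the *generalized domination property* (GDP) if $A\subset\operatorname{cl}(\operatorname{Min}A)+K$.

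*Definition 2.* The *kernel* $\ker A$ consists of the points $a\in A$ such that the segment $[a,x]$ lies in $A$ for every $x\in A$. A nonempty set is *star-shaped* if its kernel is nonempty.

*Definition 3.* The lower limit $\operatorname{Li}A_n$ is the set of norm limits of sequences $\{x_n\}$ with $x_n\in A_n$ for all large $n$. Using weak limits instead gives $w\text{-}\operatorname{Li}A_n$. The weak upper limit $w\text{-}\operatorname{Ls}A_n$ is the set of weak limits of sequences $x_k\in A_{n_k}$ with $n_1<n_2<\cdots$.

*Definition 4.* We put $d(x,A)=\inf_{y\in A}\|x-y\|$ and $e_\rho(C,A)=\sup\{d(x,A):x\in C\cap\mathscr B_\rho\}$, where $\sup\emptyset=0$.

## 3. Main Results

We begin with Hu's theorem. Inclusion (1) below is [5, Theorem 10], and inclusion (2) is [5, Theorem 11].

**Theorem 5.** *Suppose that $K$ has a sequentially weakly compact base $G$. Let $A_n\subset X$ be nonempty star-shaped sets, put $A=w\text{-}\operatorname{Ls}A_n$, and assume that*

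(i) *each $A_n$ is closed;*

(ii) *each $A_n$ has the GDP.*

*Then*

$$\operatorname{Li}(\ker A_n)\cap\operatorname{Min}A\subset\operatorname{Li}(\operatorname{Min}A_n),\tag{1}$$

$$w\text{-}\operatorname{Li}(\ker A_n)\cap\operatorname{Min}A\subset w\text{-}\operatorname{Li}(\operatorname{Min}A_n).\tag{2}$$

*Proof.* Let $a_n\in\ker A_n$ and $a_n\rightharpoonup a\in\operatorname{Min}A$. Put $M=\sup_{g\in G}\|g\|$ and fix $\epsilon>0$. For all large $n$,

$$A_n\cap(a_n-\epsilon G)=\emptyset.\tag{3}$$

Otherwise, along a subsequence, $a_n-\epsilon g_n\in A_n$ with $g_n\in G$ and $g_n\rightharpoonup g\in G\subset K\setminus\{0\}$. Then $a-\epsilon g\in A$, although $a$ is minimal.

Since $a_n\in\ker A_n$, if $A_n$ contains $a_n-\lambda g$ with $\lambda\ge\epsilon$ and $g\in G$, it also contains $a_n-\epsilon g$. So (3) gives

$$A_n\cap(a_n-K)\subset a_n-[0,\epsilon]G\subset a_n+\mathscr B_{\epsilon M}.\tag{4}$$

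By (ii), $a_n-K$ contains a point of $\operatorname{cl}(\operatorname{Min}A_n)$, and by (i) this point lies in $A_n$. Hence $d(a_n,\operatorname{Min}A_n)\le\epsilon M$ for all large $n$.

As $\epsilon$ is arbitrary, $d(a_n,\operatorname{Min}A_n)\to0$, so there are $m_n\in\operatorname{Min}A_n$ with $\|m_n-a_n\|\to0$. Thus $m_n\rightharpoonup a$, which proves (2). If $a_n\to a$ in norm, then $m_n\to a$ in norm, which proves (1). □

*Remark 6.* The proof in [5] separates the indices for which $a_n$ is not minimal, chooses dominating points $b_n$ for them, and distinguishes whether or not $b_n\to a$. One case needs a diagonal choice from a double sequence and the splicing of two sequences. The other contains the rescaling that we have kept. The argument must then be repeated to obtain (2).

Above, the single estimate (4) does all of this. The only outside fact used is the boundedness of $G$, which [5] also uses. Moreover, (4) was obtained without (i) or (ii).

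The proof of the main theorem is complete, and the remaining results are further uses of the method. We first show that one of the hypotheses (i) and (ii) is enough. The second half of the proof is the classical nested-section argument of Bishop and Phelps [7].

**Proposition 7.** *Theorem 5 remains true if just one of (i) and (ii) is assumed, the other hypotheses being unchanged.*

*Proof.* Keep the notation of the preceding proof. It suffices to show that $d(a_n,\operatorname{Min}A_n)\le\epsilon M$ for all large $n$.

Assume (ii). We have $a_n\in\ker(\operatorname{cl}A_n)$ by continuity. We also have $w\text{-}\operatorname{Ls}(\operatorname{cl}A_n)=A$, because each point of $\operatorname{cl}A_n$ is within $1/n$ of a point of $A_n$. Therefore (4) holds for large $n$ with $\operatorname{cl}A_n$ in place of $A_n$. By (ii), its left side then meets $\operatorname{cl}(\operatorname{Min}A_n)$, which gives the bound.

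Assume (i) instead, and fix $n$ satisfying (4). Separating $0$ from $\operatorname{cl}G$ gives a continuous linear functional $f$ with $f\ge1$ on $G$. Hence $\|k\|\le Mf(k)$ for $k\in K$. Starting from $x_0=a_n$, put $D_j=A_n\cap(x_j-K)$ and choose $x_{j+1}\in D_j$ with

$$f(x_{j+1})\le\inf f(D_j)+2^{-j}.$$

The sets $D_j$ are nonempty, closed, and decreasing, and the infima are finite by (4). For $y\in D_{j+1}$,

$$\|x_{j+1}-y\|\le Mf(x_{j+1}-y)\le M2^{-j}.\tag{5}$$

Thus $\{x_j\}$ is a Cauchy sequence. It lies in $a_n-[0,\epsilon]G$, so a subsequence converges weakly to some $x$. Closed balls are weakly closed, so (5) gives $x_j\to x$ in norm, and $x$ belongs to every $D_j$.

Any $y\in A_n\cap(x-K)$ then belongs to every $D_j$, and (5) forces $y=x$. Hence $x\in D_0\cap\operatorname{Min}A_n$, and $\|x-a_n\|\le\epsilon M$ by (4). □

The two hypotheses cannot be omitted together.

*Example 8.* Take $X=\mathbb R$, $K=[0,\infty)$, and $A_n=(0,1]$ for all $n$. Then $A=\operatorname{Li}(\ker A_n)=[0,1]$ and $\operatorname{Min}A=\{0\}$, while every $\operatorname{Min}A_n$ is empty.

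For strictly minimal points, a sphere can take the place of the base. This gives [5, Theorems 21 and 24], in which $K$ need not have a base.

**Theorem 9.** *Let $A_n\subset X$ be nonempty closed star-shaped sets with the GDP. Let $A\subset X$ be a nonempty set such that $e_\rho(A_n,A)\to0$ for every $\rho>0$, and put $E=\operatorname{Li}(\ker A_n)\cap\operatorname{StMin}A$. Then*

$$E\subset\operatorname{Li}(\operatorname{Min}A_n).\tag{6}$$

*Moreover, $e_\rho(E,\operatorname{Min}A_n)\to0$ for each $\rho>0$ such that $E\cap\mathscr B_\rho$ is relatively compact.*

*Proof.* Let $a\in E$, and take $a_n\in\ker A_n$ with $a_n\to a$. Given $\epsilon>0$, choose $\delta\in(0,\epsilon)$ as in Definition 1 and put $r=\|a\|+3\epsilon$. Let $n$ be so large that

$$\|a_n-a\|+e_r(A_n,A)<\delta.$$

Suppose that $a_n-k\in A_n$ for some $k\in K$ with $\|k\|=2\epsilon$. Since $a_n-k\in\mathscr B_r$, some $y\in A$ satisfies $\|y-a+k\|<\delta$. Then $y-a\in(A-a)\cap(\mathscr B_\delta-K)\subset\mathscr B_\epsilon$. This gives $\|k\|<\epsilon+\delta<2\epsilon$, so no such $k$ exists.

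Since $a_n\in\ker A_n$, it follows that

$$A_n\cap(a_n-K)\subset a_n+\mathscr B_{2\epsilon}.$$

This section meets $\operatorname{cl}(\operatorname{Min}A_n)$ by closedness and the GDP. As $\epsilon$ is arbitrary, $d(a_n,\operatorname{Min}A_n)\to0$, which proves (6).

Finally, suppose that $E\cap\mathscr B_\rho$ is nonempty and relatively compact. For $\eta>0$, take a finite $\eta$-net $F\subset E\cap\mathscr B_\rho$. Then

$$e_\rho(E,\operatorname{Min}A_n)\le\eta+\max_{x\in F}d(x,\operatorname{Min}A_n).$$

The maximum tends to $0$ by (6), and $\eta$ is arbitrary. □
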